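# A Sharp Sampling Threshold for Shape Dimension and Intrinsic Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an $(\varepsilon,\delta)$-sample of a smooth manifold $M\subset\mathbb R^d$, that is, a set of $n$ points that is $\varepsilon$-dense and $\delta$-separated relative to the local feature size. Known dimension detection theorems for such samples take $\delta$ proportional to $\varepsilon$. We show that the true threshold is $\delta=(2+O(\varepsilon))\varepsilon^2$. Above it, and for $\varepsilon$ less than an absolute constant, a deterministic algorithm finds the dimension $k$ at any sample point in time $O(kdn)$, which is within a logarithmic factor of the input size. The sample then also determines the homotopy type of $M$, and geodesic distances can be computed with relative error $O(\varepsilon^2)$ in polynomial time. Below the threshold all of these tasks are impossible, because a torus and a closed curve can have the same sample.

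## 1. Introduction

Suppose that a manifold $M\subset\mathbb R^d$ is accessible only through a set $P$ of $n$ of its points. Most methods for modeling $M$ need its dimension $k$ as an input. The standard deterministic hypothesis for finding $k$ is that $P$ is an $(\varepsilon,\delta)$-sample. Density alone does not suffice, since a curve can wind through a dense sample of a surface. In this paper we determine how much separation is needed.

Dey et al. [9] gave the first provably correct dimension detection algorithm, based on the Voronoi diagram in $\mathbb R^d$. Giesen and Wagner [12] removed the exponential dependence on $d$. Their algorithm takes time $d2^{O(k^7\log k)}$ once a neighborhood of the point has been computed. Cheng et al. [5] reduced this to $d2^{O(k)}$ by principal component analysis. These results are stated for *tight* samples, in which $\delta/\varepsilon$ is bounded below by a constant.

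Other work changes the hypothesis. It assumes random samples [4], [14], or density relative to the smallest feature of $M$ together with suitable scale parameters [8]. Work on adaptive samples without separation, such as [3] and [7], takes the dimension as given.

Our results are the following.

(1) If $\delta>2\varepsilon^2/(1-\varepsilon)^2$, then $P$ determines the connectivity, the local dimensions and the homotopy type of $M$. If $\delta\le2\varepsilon^2(1-\varepsilon)^2$, then in general it determines none of them (Theorems 1 and 2). Both statements hold for all $\varepsilon\le\frac13$. For connectivity alone, the order $\varepsilon^2$ is implicit in [12, Theorem 1], whose hypotheses can be met when $\delta\ge4\varepsilon^2/(1-\varepsilon)^2$.

(2) Our main result, Theorem 3, attains this threshold with a fast algorithm. If $\varepsilon\le\varepsilon_0$ and $\delta\ge2\varepsilon^2/(1-2000\varepsilon)$, then the dimension at a sample point can be computed in time $O(kdn)$, where $k=O(\log n)$. The constant $\varepsilon_0$ is very small, but it does not depend on $k$ or $d$. For tight samples with a precomputed neighborhood of $m$ points, the time is $O(kdm)$, compared with $dm^{O(k^6\log k)}$ in [12]. In terms of $k$ alone this is $d2^{O(k)}$, as in [5].

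(3) Under the same condition, geodesic distances can be approximated within a factor $1+O(\varepsilon^2)$ in polynomial time (Theorem 4). The error of the graph in [12] need not tend to zero with $\varepsilon$. The rate $\varepsilon^2$ is due to Arias-Castro and Chau [2], who proved it for uniformly dense samples of a manifold of known dimension and showed that it is optimal there. We extend it to adaptive samples of unknown dimension, down to the threshold.

## 2. Sampling and the Influence Graph

Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary. Its components have positive, possibly different, dimensions, and $\dim_xM$ is the dimension at $x$. Tangent spaces $T_xM$ are linear subspaces, and $\Pi_L$ is the orthogonal projection onto a subspace $L$. Throughout, $0<\varepsilon\le\frac13$, and all constants in $O(\cdot)$ are absolute.

Running times count operations on real numbers. As usual, diagonalizing a symmetric $D\times D$ matrix is charged $D^{O(1)}$ operations.

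**Local Feature Size.** The *medial axis* is the closure of the set of points with more than one nearest point on $M$. Outside it, the nearest-point map $\nu$ is defined and continuous. Let $f(x)$ be the distance from $x\in\mathbb R^d$ to the medial axis [1]. The function $f$ is 1-Lipschitz, and it is positive on $M$.

**Sampling Conditions.** A finite set $P\subset M$ is an *$\varepsilon$-sample* if $\operatorname{dist}(x,P)\le\varepsilon f(x)$ for all $x\in M$. Put $r(p)=\operatorname{dist}(p,P\setminus\{p\})$. An $\varepsilon$-sample is an *$(\varepsilon,\delta)$-sample* if $r(p)\ge\delta f(p)$ for all $p\in P$.

We quote three facts from [12, Lemmas 1, 2 and 5].

**Lemma 1.** *Let $P$ be an $\varepsilon$-sample of $M$.*

(i) *If $p\in P$ is a nearest sample point to $x\in M$, then $\|x-p\|\le\varepsilon f(p)/(1-\varepsilon)$.*

(ii) *For all $p\in P$ we have $r(p)\le2\varepsilon f(p)/(1-\varepsilon)$.*

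(iii) *If $w$ is normal to $M$ at $x$ and $\|w\|\le f(x)$, then the open ball with center $x+w$ and radius $\|w\|$ misses $M$. Equivalently, for all $x,y\in M$,*
$$\operatorname{dist}(y-x,T_xM)\le\frac{\|y-x\|^2}{2f(x)}.$$

The acceleration of a unit-speed geodesic $\gamma$ is normal to $M$, so (iii) gives $\|\ddot\gamma\|\le1/f(\gamma)$. This yields a variant of the Close Point Lemma of [12].

**Lemma 2.** *Let $P$ be an $\varepsilon$-sample, $x\in M$, and $t\le f(x)/2$. Every $w\in T_xM$ with $\|w\|\le t$ satisfies*
$$\operatorname{dist}(x+w,M)\le\frac{t^2}{f(x)},\qquad \operatorname{dist}(x+w,P)\le\frac{t^2}{f(x)}+\varepsilon(f(x)+t).$$
*If $3\varepsilon f(x)\le t\le\sqrt\varepsilon f(x)$, then at least $(t/(3\varepsilon f(x)))^k$ sample points lie within distance $2t$ of $x$, where $k=\dim_xM$.*

*Proof.* Follow the geodesic from $x$ in direction $w$ for length $\|w\|$, ending at $y$. Along it $f\ge f(x)/2$, so Taylor's formula gives $\|y-x-w\|\le t^2/f(x)$. Some sample point lies within $\varepsilon f(y)\le\varepsilon(f(x)+t)$ of $y$.

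In the stated range of $t$, the second bound is at most $3\varepsilon f(x)\le t$. So the balls of radius $3\varepsilon f(x)$ around the sample points in question cover a $k$-dimensional disk of radius $t$. Comparing $k$-dimensional volumes finishes the proof. □

In particular, for $\varepsilon\le\frac19$ every local dimension $k$ satisfies
$$n\ge(3\sqrt\varepsilon)^{-k}.\tag{1}$$

**Influence Graph.** For $p\in P$ set $R(p)=(1-\varepsilon)r(p)/(2\varepsilon)$. By Lemma 1(ii), an $(\varepsilon,\delta)$-sample satisfies
$$\frac{(1-\varepsilon)\delta}{2\varepsilon}f(p)\le R(p)\le f(p).\tag{2}$$
The *influence graph* $G(P)$ joins $p,q\in P$ if $\|p-q\|<R(p)+R(q)$. It is a rescaled version of Toussaint's sphere-of-influence graph [16], and a close relative of the adaptive neighborhood graph of [12].

## 3. Connectivity and the Sampling Threshold

We first ask what the sample determines, regardless of running time.

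**Theorem 1.** *Let $P$ be an $(\varepsilon,\delta)$-sample of $M$ with $\delta>2\varepsilon^2/(1-\varepsilon)^2$.*

(i) *The components of $G(P)$ and of $M$ induce the same partition of $P$.*

(ii) *If $P$ is also an $(\varepsilon,\delta)$-sample of $M'$, then there is a homotopy equivalence $M\to M'$ fixing $P$ pointwise. In particular, $\dim_pM=\dim_pM'$ for all $p\in P$.*

*Proof.* Let $U$ be the union of the open balls with centers $p\in P$ and radii $R(p)$. Its components correspond to those of $G(P)$. By (2) we have $R(p)>\varepsilon f(p)/(1-\varepsilon)$, so $M\subset U$ by Lemma 1(i). Since $R(p)\le f(p)$, the set $U$ misses the medial axis. Hence $\nu$ retracts $U$ onto $M$, which proves (i).

The set $U$ depends only on $P$ and $\varepsilon$. So it also contains $M'$, and the nearest-point map $\nu'$ of $M'$ is continuous on it. For $x\in M$ we have
$$\|x-\nu'(x)\|\le\operatorname{dist}(x,P)<f(x).$$
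Thus the segment from $x$ to $\nu'(x)$ misses the medial axis of $M$. Applying $\nu$ to these segments gives a homotopy from the identity of $M$ to $\nu\circ\nu'$. The same holds with $M$ and $M'$ exchanged.

Finally, the dimension of a closed connected manifold is the top degree of its nonzero homology over $\mathbb Z_2$, and so is a homotopy invariant. □

A curve on a torus is a familiar source of ambiguous samples [13]; see also the example in [9]. We tune this construction to match Theorem 1.

**Theorem 2.** *Let $\delta\le2\varepsilon^2(1-\varepsilon)^2$. Some set in $\mathbb R^4$ is an $(\varepsilon,\delta)$-sample both of a two-dimensional torus and of a connected closed curve. Another set is an $(\varepsilon,\delta)$-sample both of this torus and of a union of more than $\pi/\varepsilon$ disjoint circles.*

*Proof.* Let $M=\{z\in\mathbb C^2:|z_1|=|z_2|=1\}$. Its medial axis is $\{z_1z_2=0\}$, so $f\equiv1$ on $M$. For $a\in\{0,1\}$ put
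$$m=\left\lceil\frac{\pi(1+\varepsilon)}{\varepsilon}\right\rceil,\qquad \beta=\frac{\pi}{\sqrt{m^2+a^2}},\qquad b=\sin\beta,\qquad M_a=\{z\in M:z_1^m=z_2^a\}.$$
Then $M_0$ consists of $m$ circles, and $M_1$ is a connected curve. Since $m\ge13$, we have $\sqrt{m^2+1}\le\pi(1+\varepsilon)/\varepsilon+1.04$, and therefore
$$\varepsilon\left(1-\tfrac43\varepsilon\right)\le\beta\le\frac{\varepsilon}{1+\varepsilon}\le\frac14.$$
In angle coordinates, $M_a$ is the family of lines $mw_1-aw_2\in2\pi\mathbb Z$. Consecutive lines are $2\beta$ apart.

We first bound the feature size $f_a$ of $M_a$. Let $x\ne y$ be points of $M_a$. As $M_a$ is a group acting by isometries, we may assume that $x=(1,1)$ and $y=(e^{iw_1},e^{iw_2})$ with $w\in[-\pi,\pi]^2$. Then $\|y-x\|^2=4\sin^2(w_1/2)+4\sin^2(w_2/2)$. Concavity of the sine gives
$$\|y-x\|\ge\frac2\pi\|w\|,\qquad \|y-x\|\ge2\sin\frac{\min\{\|w\|,\pi\}}2.\tag{3}$$
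If $w$ is not on the line through the origin, then $\|w\|\ge2\beta$, so $\|y-x\|\ge2b$. If it is on that line, then $(iw_1,iw_2)$ is tangent to $M_a$ at $x$ and lies within $\|w\|^2/2\le\pi^2\|y-x\|^2/8$ of $y-x$. In both cases
$$\operatorname{dist}(y-x,T_xM_a)\le\|y-x\|^2/(2b).$$
If $x$ and $y$ are both nearest to a point $c$, it follows that
$$\|y-x\|^2=2\langle c-x,y-x\rangle\le\|c-x\|\,\|y-x\|^2/b.$$
Hence $f_a\ge b$ on $M_a$. Moreover, rotating $z_1$ by $2\pi/m$ preserves $M_a$, moves each of its points, and fixes $(0,z_2)$. So $(0,z_2)$ is on the medial axis, and $f_a\le1$ on $M_a$.

Each component of $M_a$ has the same length $\Lambda\ge2\pi$. Let $P$ consist of $\lceil\Lambda/(2\varepsilon b)\rceil$ equally spaced points on each component. Their spacing $\lambda$ in arc length satisfies
$$2\varepsilon b(1-\varepsilon^2/3)\le\lambda\le2\varepsilon b.$$
So $P$ is an $\varepsilon$-sample of $M_a$. Every point of $M$ is within $\beta+\varepsilon b\le\varepsilon$ of $P$, so $P$ is an $\varepsilon$-sample of $M$ too.

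For distinct $x,y\in P$ we have $\|w\|\ge\lambda$ in both of the cases above. By (3) and $b\ge\beta(1-\varepsilon^2/6)$,
$$\|y-x\|\ge2\sin(\lambda/2)\ge2\varepsilon^2\left(1-\tfrac43\varepsilon-\varepsilon^2\right)\ge2\varepsilon^2(1-\varepsilon)^2.$$
Both feature sizes are at most $1$, so both separation conditions hold. □

The torus has intrinsic diameter $\pi\sqrt2$, while two of the sample points are at least $\pi^2/\varepsilon$ apart on $M_1$. Thus geodesic distances are not determined below the threshold either.

The order $\varepsilon^2$ is needed in every dimension $k\ge3$ as well. Multiply $M$ and $M_1$ by the unit sphere $S^{k-2}$, and note that the feature size of a product is the minimum of those of the factors. A maximal $\varepsilon b$-separated subset of $M_1\times S^{k-2}$ is then an $(\varepsilon,\varepsilon b)$-sample of both products.

## 4. Dimension Detection

Fix a point $p$ of an $\varepsilon$-sample $P$, and write $T=T_pM$, $k=\dim T$, $f=f(p)$ and $R=R(p)$.

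The difficulty is that near the threshold, (2) locates $f$ only between $R$ and $R/\varepsilon$. We therefore fit a subspace at two scales, one below $R$ and one above it. At least one fit is correct. Both may look convincing while having different dimensions, as the curve on the torus suggests, and an empty-ball test decides between them. To keep the constant $2$, this test needs the tangent space up to an angle $O(\varepsilon)$.

We use the constants
$$\sigma=10^{-8},\qquad\eta=10^{-17},$$
and assume that $\varepsilon\le\eta^4/9$. For $q\ne p$ let $u(q)=(q-p)/\|q-p\|$, and let
$$N(s)=\{q\in P:0<\|q-p\|\le s\}.$$
A scale $s$ is *small* if $s\le2\eta f$, and *good* if $6\varepsilon f/\eta\le s\le2\eta f$. If $s$ is small, Lemma 1(iii) gives
$$\operatorname{dist}(u(q),T)\le\frac{\|q-p\|}{2f}\le\eta\qquad\text{for all }q\in N(s).\tag{4}$$

A *$\mu$-net* of a subspace $V$ is a set of unit vectors of $V$ that comes within $\mu$ of every unit vector of $V$. For constant $\mu$, normalizing a grid produces one in time $2^{O(\dim V)}$. We use three standard facts.

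- A linear map $E$ on $V$ satisfies $\|E\|\le2\max_x\|Ex\|$, where $x$ ranges over a $\frac12$-net.
- If $\dim L=\dim T$, then $\|\Pi_L-\Pi_T\|$ is the largest distance from a unit vector of $L$ to $T$.
- Normalizing a vector at most doubles its distance from a given unit vector.

**Lemma 3.** *Let $0<\lambda\le1$ and $\varepsilon\le\lambda^2/20$. For every unit vector $v\in T$ there is a $q\in N(6\varepsilon f/\lambda)$ with $\|u(q)-v\|\le\lambda$.*

*Proof.* Let $t=4\varepsilon f/\lambda\le f/5$. Lemma 2 gives $q\in P$ with
$$\|q-p-tv\|\le\varepsilon f\left(\frac{16\varepsilon}{\lambda^2}+1+\frac{4\varepsilon}\lambda\right)\le2\varepsilon f=\frac{\lambda t}2.$$
This point has both properties. □

The next lemma reduces a neighborhood to a size that depends only on $k$. Its determinant argument comes from the analysis of greedy reduced bases [6].

**Lemma 4 (Compression Lemma).** *Let $s$ be small. From $N(s)$ one can compute, in time $O(kd|N(s)|)$, a subspace $S$ with $\dim S<2k$ and a set $Q\subset N(s)$ with $|Q|=2^{O(k)}$ such that the following holds. Every $q\in N(s)$ satisfies $\operatorname{dist}(u(q),S)\le\sigma$, and for some $q'\in Q$,*
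$$\|q'-p\|\le\|q-p\|\qquad\text{and}\qquad\|u(q')-u(q)\|\le3\sigma.$$

*Proof.* Start with $S=\{0\}$ and scan $N(s)$, maintaining an orthonormal basis of $S$. Whenever $\operatorname{dist}(u(q),S)>\sigma$, enlarge $S$ by $u(q)$.

Suppose that $2k$ vectors are added. Their Gram determinant exceeds $\sigma^{4k}$. The Gram matrix has trace $2k$, so its $k$ largest eigenvalues have product at most $2^k$. By (4) and the Eckart–Young theorem, the other $k$ eigenvalues have sum at most $2k\eta^2$, and so product at most $(2\eta^2)^k$. This gives $\sigma^2<2\eta$, which is false. Hence $D=\dim S<2k$.

Partition $S$ into cubes of side $\sigma/\sqrt D$. The unit ball of $S$ has volume at most $(2\pi e/D)^{D/2}$, so at most $(5/\sigma)^D$ cubes meet it. Assign each $q$ to the cube containing $\Pi_Su(q)$, and keep in $Q$ one point nearest to $p$ from each occupied cube. Directions assigned to the same cube differ by at most $3\sigma$. With a balanced search tree on the occupied cubes, each point costs $O(kd+k^2)=O(kd)$ operations. □

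Linear maps will be fitted by the classical relaxation method [15].

**Lemma 5 (Fitting Lemma).** *Let $\{x_i\}$ be a finite $\frac12$-net of a $D$-dimensional space $V$, let $y_i\in\mathbb R^d$, and let $0<\theta\le\frac12$. Starting with $A=0$, repeat the following. Choose $i$ maximizing $\|Ax_i-y_i\|$. Stop if this is at most $5\theta$, and otherwise replace $A$ by $A+(y_i-Ax_i)x_i^{\mathsf T}$.*

*Suppose some linear map $A^*\colon V\to\mathbb R^d$ with $\|A^*\|\le1$ satisfies $\|A^*x_i-y_i\|\le\theta$ for all $i$. Then at most $\lceil10D\ln(D/\theta^2)\rceil$ updates are made.*

*Proof.* Let $E=A-A^*$, and let $\rho>5\theta$ be the largest residual. The update decreases the squared Frobenius norm $\|E\|_F^2$ by
$$\|Ex_i\|^2-\|y_i-A^*x_i\|^2\ge(\rho-\theta)^2-\theta^2\ge\tfrac35\rho^2.$$
Before the update, $\|E\|_F^2\le D\|E\|^2\le4D(\rho+\theta)^2\le6D\rho^2$. So each update multiplies $\|E\|_F^2$ by at most $1-1/(10D)$. Initially $\|E\|_F^2\le D$, and the process stops at the latest when $\|E\|_F\le\theta$. □

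We now define the procedure $\mathrm{FIT}(s)$. Step 3 selects nearest points in cones, as in the Yao graph [17].

1. Compute $S$ and $Q$ by Lemma 4.
2. For each $x$ in a $\frac12$-net of $S$, choose $q\in Q$ maximizing $\langle x,u(q)\rangle$, and put $y=\langle x,u(q)\rangle u(q)$. Fit a map $A_0$ to the pairs $(x,y)$ with $\theta=3\sqrt\sigma$. Let $B$ be the symmetric part of $\Pi_SA_0\Pi_S$. Let $L\subset S$ be spanned by the eigenvectors of $B$ with eigenvalue greater than $\frac12$.
3. For each $v$ in a $\frac1{10}$-net of $L$, let $q_v$ be nearest to $p$ among the $q\in Q$ with $\|u(q)-v\|\le\frac1{10}$. Put $t=\max_v\|q_v-p\|$.
4. Write $u(q_v)/\|\Pi_Lu(q_v)\|=x_v+y_v$ with $x_v\in L$ and $y_v\perp L$. Fit a map $A_1$ to the pairs $(x_v,y_v)$ with $\theta=70\varepsilon$. Return $t$ and $\widehat T=\{x+A_1x:x\in L\}$.

The procedure *fails* if $S$ or $L$ is $\{0\}$, if some $q_v$ does not exist, or if a fit needs more updates than Lemma 5 allows.

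In Step 4 we have $\|\Pi_Lu(q_v)-v\|\le\frac1{10}$. Hence $\|\Pi_Lu(q_v)\|\ge\frac9{10}$ and $\|x_v-v\|\le\frac15$, so the $x_v$ do form a $\frac12$-net of $L$. The map $A_1$ takes values in $L^\perp$, so $\dim\widehat T=\dim L$.

For small $s$, Step 2 takes time $d2^{O(k)}$, and Steps 3 and 4 take time $d2^{O(k)}\log(1/\varepsilon)$. These bounds also hold when the procedure fails.

**Lemma 6.** *If $s$ is good, then Steps 1 and 2 succeed, $\dim L=k$, and $\|\Pi_L-\Pi_T\|\le\frac1{100}$.*

*Proof.* By Lemma 3 with $\lambda=\eta$ and Lemma 4, every unit vector of $T$ is within $2\sigma$ of $S$, and within $4\sigma$ of $u(q)$ for some $q\in Q$.

Consider a pair $(x,y)$ from Step 2. Write $y=\kappa u$, where $u=u(q)$ and $\kappa=\langle x,u\rangle$, and put $z=\Pi_Tx$. Some unit vector $v\in T$ has $\langle x,v\rangle=\|z\|$. Hence $\kappa\ge\|z\|-4\sigma$, which implies $\|z\|^2-\kappa^2\le8\sigma$. By (4), $|\langle z,u\rangle-\kappa|\le\eta$. Therefore
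$$\|y-z\|^2=\kappa^2-2\kappa\langle z,u\rangle+\|z\|^2\le\|z\|^2-\kappa^2+2\eta\le9\sigma=\theta^2.$$
So Lemma 5 applies with $A^*=\Pi_T|_S$. When the fit stops, $\|A_0-A^*\|\le2(5\theta+\theta)=36\sqrt\sigma$. Also $\|\Pi_S\Pi_T\Pi_S-\Pi_T\|\le4\sigma$. Thus
$$\|B-\Pi_T\|\le36\sqrt\sigma+4\sigma\le\tfrac1{200}.$$
Weyl's inequality gives $\dim L=k$. A unit vector $v\in L$ equals $Bw$ for some $w$ with $\|w\|\le2$, so $\operatorname{dist}(v,T)\le\|Bw-\Pi_Tw\|\le\frac1{100}$. □

**Lemma 7.** *Let $s$ be small.*

(i) *If $\mathrm{FIT}(s)$ succeeds, then every unit vector of $\widehat T$ is within $700\varepsilon+2t/f$ of $T$, and $\dim\widehat T\le k$.*

(ii) *If it succeeds with $\dim\widehat T=k$, then $\|x-p\|\le t$ for every $x\in M$ that has $p$ as a nearest sample point.*

(iii) *If $s$ is good, then it succeeds with $\dim\widehat T=k$ and $t\le120\varepsilon f$.*

*Proof.* (i) For $x\in L$ let $Ex=(I-\Pi_T)(x+A_1x)$. The stopping rule and (4) give $\|Ex_v\|\le350\varepsilon+t/f$. Hence $\|E\|\le700\varepsilon+2t/f$. The first claim follows because $\|x+A_1x\|\ge\|x\|$. As $t\le2\eta f$, the bound is less than $1$. So $\widehat T\cap T^\perp=\{0\}$, and $\dim\widehat T\le k$.

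(ii) By Step 3 and (4), every unit vector of $L$ is within $\frac15+\eta$ of $T$. The dimensions agree, so $\|\Pi_L-\Pi_T\|\le\frac15+\eta$. Let $x\ne p$. By Lemma 1(i) and (iii), $u(x)$ is within $\varepsilon$ of $T$, and hence within $\frac14$ of $L$. It is therefore within $\frac12+\frac15<1$ of some $u(q_v)$, so $\langle u(x),u(q_v)\rangle\ge\frac12$. From $\|x-q_v\|\ge\|x-p\|$ we get
$$\|q_v-p\|^2\ge2\langle x-p,q_v-p\rangle\ge\|x-p\|\,\|q_v-p\|.$$
Thus $\|x-p\|\le t$.

(iii) By Lemma 6, each $v$ in Step 3 is within $\frac1{50}$ of a unit vector of $T$. Apply Lemma 3 to that vector with $\lambda=\frac1{20}$, noting that $120\varepsilon f\le s$, and then apply Lemma 4. This gives $q\in Q$ with $\|q-p\|\le120\varepsilon f$ and
$$\|u(q)-v\|\le\tfrac1{50}+\tfrac1{20}+3\sigma\le\tfrac1{10}.$$
So every $q_v$ exists and $t\le120\varepsilon f$. By (4), $\operatorname{dist}(u(q_v),T)\le60\varepsilon$.

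By Lemma 6, $T$ is the graph of a linear map $A^*\colon L\to L^\perp$ with $\|A^*\|\le\frac1{99}$. The map $I-\Pi_L-A^*\Pi_L$ vanishes on $T$ and has norm at most $\frac{100}{99}$. Applying it to $x_v+y_v$ gives
$$\|y_v-A^*x_v\|\le\tfrac{100}{99}\cdot\tfrac{10}9\cdot60\varepsilon\le70\varepsilon.$$
Hence the second fit succeeds. □

At a small scale the procedure never overestimates the dimension. To detect an underestimate, we use the observation behind [9] that Voronoi cells are long only in normal directions. For a proper subspace $V\subset\mathbb R^d$, let $\Delta(V)$ be the distance between $P$ and the sphere $\{p+Rv:v\perp V,\ \|v\|=1\}$. Explicitly,
$$\Delta(V)^2=\min_{q\in P}\Big(\|\Pi_V(q-p)\|^2+\big(R-\operatorname{dist}(q-p,V)\big)^2\Big).\tag{5}$$

**Lemma 8 (Empty Ball Lemma).**

(i) *If $\|\Pi_V-\Pi_T\|\le\alpha$, then $\Delta(V)\ge(1-2\alpha)R$.*

(ii) *If $\dim V<k$ and $\varepsilon/(1-1999\varepsilon)\le R/f\le\sqrt\varepsilon$, then $\Delta(V)\le(1-1996\varepsilon)R$.*

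*Proof.* (i) Let $v\perp V$ be a unit vector. Then $w=v-\Pi_Tv$ is normal at $p$, with $\|v-w\|\le\alpha$ and $1-\alpha\le\|w\|\le1$. Since $R\le f$, Lemma 1(iii) gives $\operatorname{dist}(p+Rw,M)\ge(1-\alpha)R$. Hence $\operatorname{dist}(p+Rv,P)\ge(1-2\alpha)R$.

(ii) Choose a unit vector $v\in T\cap V^\perp$, and put $\xi=R/f$. Lemma 2, applied to $Rv$, gives
$$\Delta(V)/R\le\xi+\varepsilon/\xi+\varepsilon.$$
The right side decreases on $(0,\sqrt\varepsilon]$. At $\xi=\varepsilon/(1-1999\varepsilon)\le2\varepsilon$ it is at most $1-1996\varepsilon$. □

These lemmas combine to give the main result.

**Theorem 3.** *There are absolute constants $\varepsilon_0>0$ and $K$, and a deterministic algorithm, with the following property. Let $P$ be an $(\varepsilon,\delta)$-sample of $M$ with*
$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad\delta\ge\frac{2\varepsilon^2}{1-2000\varepsilon}.$$
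*Given $P$, $\varepsilon$ and $p\in P$, the algorithm computes $k=\dim_pM$ in time $O(kdn)$.*

*It also returns a $k$-dimensional subspace $\widehat T_p$ and a number $t(p)>0$ with*
$$\|\Pi_{\widehat T_p}-\Pi_{T_pM}\|\le K\varepsilon,\qquad t(p)\le K\varepsilon f(p),$$
*such that every point of $M$ having $p$ as a nearest sample point lies within $t(p)$ of $p$.*

By Theorem 2, the factor $2$ cannot be replaced by a smaller constant, whatever running time is allowed.

*Proof.* The algorithm has two steps.

1. Run $\mathrm{FIT}(2\eta R)$. If it succeeds and $\Delta(\widehat T)\ge(1-1900\varepsilon)R$, return its output.
2. Otherwise return the output of $\mathrm{FIT}(6R/\eta)$.

The reported dimension is $\dim\widehat T$. By (2),
$$\frac{\varepsilon}{1-1999\varepsilon}\le\frac{\varepsilon(1-\varepsilon)}{1-2000\varepsilon}\le\frac Rf\le1.$$
In particular, the first scale is always small.

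Suppose that $R\ge3\varepsilon f/\eta^2$. Then the first scale is good. By Lemma 7, the first run succeeds with $\dim\widehat T=k$ and $\|\Pi_{\widehat T}-\Pi_T\|\le940\varepsilon$. By Lemma 8(i), its output is accepted.

Now suppose that $R<3\varepsilon f/\eta^2$. Since $\varepsilon\le\eta^4/9$, we have $R\le\sqrt\varepsilon f$. If the first output is accepted, then $\dim\widehat T\le k$ by Lemma 7(i), and $\dim\widehat T\ge k$ by Lemma 8(ii). Moreover, $t\le2\eta R\le6\varepsilon f/\eta$. If it is not accepted, the second scale is used. This scale is good, because
$$6\varepsilon f/\eta\le6R/\eta\le18\varepsilon f/\eta^3\le2\eta f,$$
and so Lemma 7(iii) applies.

In every case $\dim\widehat T=k$ and $t\le6\varepsilon f/\eta$. Lemma 7(i) and (ii) give the remaining assertions with $K=20/\eta$.

Only small scales are ever used. By Lemma 4 and (5), the total time is
$$O(kdn)+d2^{O(k)}\log(1/\varepsilon).$$
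By (1), the second term is $O(dn)$ once $\varepsilon_0$ is a sufficiently small absolute constant. □

The proof uses the separation condition only at the point $p$ itself.

For tight samples the algorithm simplifies, and it does not need to know $\varepsilon$. Let $N_c(p)=N(c\,r(p))$ be the neighborhood used in [12].

**Corollary 1.** *For every $\rho>0$ there are constants $c$ and $\varepsilon_1>0$ such that the following holds. If $P$ is an $(\varepsilon,\delta)$-sample with $\varepsilon\le\varepsilon_1$ and $\delta\ge\rho\varepsilon$, then $\dim_pM$ can be computed from $p$ and $N_c(p)$ in time $O(kd|N_c(p)|)$.*

*Proof.* Take $c=c_0/\rho$ with an absolute constant $c_0\ge6/\eta$. Then $c_0\varepsilon f\le c\,r(p)\le3c\varepsilon f$, so this scale is good if $\varepsilon_1$ is small. By Lemma 6, Steps 1 and 2 of $\mathrm{FIT}$ find $k$ in time $O(kd|N_c(p)|)+d2^{O(k)}$. For small $\varepsilon_1$, Lemma 2 with $t=c_0\varepsilon f/2$ gives $|N_c(p)|+1\ge(c_0/6)^k$. If $c_0$ is large enough, the first term dominates. □

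## 5. Approximation of Geodesic Distances

Let $\operatorname{dist}_M$ denote geodesic distance, which is infinite between different components. For a geometric graph $H$, let $\operatorname{dist}_H$ be the shortest-path distance with Euclidean edge lengths.

**Theorem 4.** *Under the hypotheses of Theorem 3, with $\varepsilon_0$ sufficiently small, one can construct in time $dn^{O(1)}$ a geometric graph $H$ whose vertices include $P$, such that for all $p,q\in P$,*
$$(1-O(\varepsilon^2))\operatorname{dist}_M(p,q)\le\operatorname{dist}_H(p,q)\le(1+O(\varepsilon^2))\operatorname{dist}_M(p,q).$$

Run the algorithm of Theorem 3 at every sample point, and put $h=K\varepsilon$, which we may assume to be small. As Funke and Ramos [11] do for surfaces, we smooth the sizes of the Voronoi cells into a Lipschitz function:
$$F(x)=\max_{p\in P}\big(t(p)/h-\|x-p\|\big).$$
This function is 1-Lipschitz, and it satisfies $F\le f$ and $t(p)\le hF(p)$.

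For $p\in P$ with local dimension $k$, take a cubical grid in $\widehat T_p$ that contains $0$ and has side $h^2F(p)/\sqrt k$. Let $Z_p$ consist of the points $p+w$, where $w$ is a grid point with $\|w\|\le2hF(p)$. The graph $H$ has vertex set $Z=\bigcup_pZ_p$, and it joins $z$ and $z'$ if
$$\|z-z'\|\le4h\max\{F(z),F(z')\}.$$
A volume comparison and (1) give $|Z_p|\le(10/h)^k\le(9\varepsilon)^{-k}\le n^2$. So $H$ has at most $n^3$ vertices and can be built in the stated time.

**Lemma 9.** *The function $F$ is positive on $M\cup Z$. Moreover, $\operatorname{dist}(z,M)\le7h^2F(z)$ for $z\in Z$, and $\operatorname{dist}(x,Z)\le3h^2F(x)$ for $x\in M$.*

*Proof.* Let $z=p+w\in Z_p$. The vector $w$ is within $2h^2F(p)$ of its projection $w'$ onto $T_pM$. By Lemma 2, $p+w'$ is within $4h^2F(p)$ of $M$. Since $F(z)\ge(1-2h)F(p)>0$, the claims for $z$ follow.

Let $p$ be a nearest sample point to $x\in M$. Then $\|x-p\|\le hF(p)$. By Lemma 1(iii), $x-p$ is within $\frac12h^2F(p)$ of $T_pM$, and hence within $\frac32h^2F(p)$ of $\widehat T_p$. Rounding to the grid adds at most $\frac12h^2F(p)$. Since $F(x)\ge(1-h)F(p)>0$, the claims for $x$ follow. □

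*Proof of Theorem 4.* For the lower bound, consider an edge $zz'$ with $F(z)\ge F(z')$. All points used below lie within $O(h)F(z)$ of $z$, so $f\ge F(z)/2$ at each of them.

Put $x=\nu(z)$. By Lemmas 9 and 1(iii), both $z$ and $z'$ are within $O(h^2)F(z)$ of the disk of radius $5hF(z)$ around $x$ in $x+T_xM$. By convexity, so is the whole edge. By Lemma 2, the edge therefore stays within $O(h^2)F(z)$ of $M$.

We now use Federer's argument [10, Theorem 4.8]. Let $a,a'$ lie on the edge, and put $y=\nu(a)$ and $y'=\nu(a')$. The vectors $a-y$ and $a'-y'$ are normal to $M$, so Lemma 1(iii) gives
$$\begin{aligned}\|y-y'\|^2&=\langle a-a',y-y'\rangle+\langle y-a,y-y'\rangle+\langle a'-y',y-y'\rangle\\&\le\|a-a'\|\,\|y-y'\|+O(h^2)\|y-y'\|^2.\end{aligned}$$
Thus $\nu$ maps every path in $H$ to a path in $M$ that is longer by a factor of at most $1+O(h^2)$. This proves the lower bound, including the case of different components.

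For the upper bound, let $\gamma$ be a shortest geodesic from $p$ to $q$, of length $\ell$. If $\ell\le3hF(p)$, then $pq$ is an edge and we are done.

Otherwise, subdivide $\gamma$ at points $p=x_0,\dots,x_m=q$, and write $F_i=F(x_i)$. From $x_i$, advance by $hF_i$ if the remaining length exceeds $3hF_i$, and go to $q$ if it does not. The arc from $x_i$ to $x_{i+1}$ then has length $\ell_i\in[hF_i,3hF_i]$ and curvature at most $2/F_i$. If $\tau_i$ is the unit tangent at $x_i$, it follows that
$$\|\tau_{i+1}-\tau_i\|\le6h,\qquad\|x_{i+1}-x_i-\ell_i\tau_i\|=O(h^2F_i).$$

By Lemma 9, there are vertices $z_i=x_i+e_i$ with $\|e_i\|\le3h^2F_i$ and $e_0=e_m=0$. Consecutive ones are adjacent in $H$. The vector $z_{i+1}-z_i$ has a component of at least $\ell_i/2$ along $\tau_i$, and a component of size $O(h\ell_i)$ orthogonal to it. Hence
$$\|z_{i+1}-z_i\|\le\langle z_{i+1}-z_i,\tau_i\rangle+O(h^2\ell_i)\le\ell_i+\langle e_{i+1}-e_i,\tau_i\rangle+O(h^2\ell_i).$$
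Summation by parts gives
$$\sum_{i=0}^{m-1}\langle e_{i+1}-e_i,\tau_i\rangle=\sum_{i=1}^{m-1}\langle e_i,\tau_{i-1}-\tau_i\rangle\le\sum_{i=1}^{m-1}18h^3F_i\le18h^2\ell.$$
So $\operatorname{dist}_H(p,q)\le(1+O(h^2))\ell$. □

## 6. Conclusion

Dimension, connectivity, homotopy type and the approximate intrinsic metric all become recoverable at the same separation, $\delta=(2+O(\varepsilon))\varepsilon^2$. Down to this threshold, the dimension at a point can be found in time nearly linear in the input.

Two questions remain. The first is the exact threshold between $2\varepsilon^2(1-\varepsilon)^2$ and $2\varepsilon^2/(1-\varepsilon)^2$, and its leading constant when one-dimensional components are excluded. The second concerns the constant $\varepsilon_0$, which we have not optimized and which is far too small for practical use. It would be interesting to have an equally fast algorithm for the whole range covered by Theorem 1.
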